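# Worst-Case Square-Root Loss of Whittle's Index and of All Index Policies for Dynamic Access to Identical Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the restless bandit in which a user senses $K$ of $N$ independent, stochastically identical, negatively correlated Gilbert–Elliott channels per slot, under the average reward criterion. Liu and Zhao proved that Whittle's index policy, implemented as the myopic policy, has approximation factor at least $\max\{1/2,K/N\}$. Their experiments suggested that it is optimal. We determine the order of its worst-case loss. For all aperiodic channels in this class, it loses at most $\sqrt K$ per slot. Conversely, fix any channel with $0.9\le p_{01}-p_{11}<1$. For all large $K$ and all $N\ge2K$, *every* index policy loses $\Omega(\sqrt K)$ against the optimal policy. This holds even if the indices are randomized, vary with time and channel, and are tuned to $N$ and $K$. The worst-case approximation factor is therefore $1-\Theta(1/\sqrt K)$ as $K\to\infty$, both for Whittle's index and for the best index.

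**Index Terms**—Restless multi-armed bandit, Whittle's index, myopic policy, approximation factor, lower bound, opportunistic access.

## I. Introduction

### A. Restless Bandits and Index Policies

In a restless multi-armed bandit, $K$ of $N$ Markovian arms are activated in each slot, and every arm evolves whether or not it is active. An index policy scores the arms separately and activates those with the $K$ highest scores. The best-known example is Whittle's policy [2], whose scores come from a Lagrangian relaxation.

Index policies are usually evaluated against this relaxation. A small gap to the relaxation shows that a policy is good. A large gap is inconclusive, because the optimal policy may have the same gap. To learn how much is lost by using indices, one has to compare with the optimal policy itself.

### B. Dynamic Multichannel Access

Liu and Zhao [1] studied the bandit whose arms are two-state Markov channels that are observed only when sensed. They proved indexability and found Whittle's index in closed form. For stochastically identical channels, they reduced the index policy to the myopic policy, which can be run with a simple queue.

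For positively correlated channels, this policy is now known to be optimal for every $K$ [6]. For negatively correlated channels, [1] proves optimality when $K\ge N-1$ and the approximation factor $\max\{1/2,K/N\}$ otherwise. It also reports numerical evidence of optimality for general $K$. We ask how far the factor can be raised, and whether a different index could remove the remaining loss.

### C. Main Results

All results concern the average reward for identical channels with $0<p_{01}-p_{11}<1$.

First, Whittle's index policy loses at most $\sqrt K$ per slot (Theorem 1). This bound depends neither on $N$ nor on the mixing time of the channels. The approximation factor is at least $1-2/\sqrt K$. It is also at least $2/3$ when $N\ge2K$, which is the range where [1] gives $1/2$.

Our main result is a matching lower bound (Theorem 2). Fix a channel with $p_{01}-p_{11}\ge0.9$. For large $K$ and $N\ge 2K$, every index policy loses $\Omega(\sqrt K)$ against the optimum. In particular, the loss of Whittle's index policy is unbounded.

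The proof rests on a qualitative difference between index policies and near-optimal ones. Under an index policy, turning failures in the current slot into successes can never raise the expected reward in the next slot. We construct a three-slot pattern of observations after which a near-optimal policy must do the opposite. It gives up immediate reward so that the next slot has about as many successes as the current one.

For these channels, we also locate the point at which the loss appears. If $N/K$ is fixed and $K\to\infty$, the loss of Whittle's index policy is exponentially small below an explicit value of $N/K$ and is $\Theta(\sqrt K)$ above it (Corollary 2).

The lower bound is asymptotic. We do not compute its constants, and we do not claim that $0.9$ is the best threshold.

### D. Related Work

The myopic policy for $K=1$ was analyzed in [4], [5]. For negative correlation, Ahmad *et al.* [5] proved optimality when $N\le3$ or the discount factor is at most $1/2$, and gave a finite-horizon counterexample with four channels. Sufficient conditions for optimality with multiple plays appear in [6], [7]. These works do not determine the size of the loss when their conditions fail.

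For non-identical, positively correlated channels and $K=1$, Guha, Munagala and Shi [8] obtained a factor-2 guarantee for a modified Whittle index. They also gave an instance on which index policies are suboptimal; see also [9]. Our lower bound needs no differences among the channels.

For general finite-state bandits with many arms, Weber and Weiss [3] proved asymptotic optimality of Whittle's policy under an attractor condition. Gast, Gaujal and Yan [10] obtained an exponential rate at nonsingular fixed points, and a total gap of order $\sqrt N$ in a singular example. Hong *et al.* [11] proved further bounds of both types. These gaps are measured against the relaxation, and their constants depend on the arm.

The closest lower bound is due to Yan, Wang and Ying [12]. They gave a two-step bandit on which a class of LP-based policies loses order $\sqrt N$ in total against the true optimum. Theorem 2 concerns the long-run reward in the channel model of [1], and it applies to arbitrary indices.

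We use several standard tools: the vanishing discount method [13], time-varying Lagrange multipliers (see, for example, [14]), fluid approximation [3], and change of measure.

### E. Organization

Sec. II gives the model and Sec. III defines index policies. Sec. IV bounds the loss of Whittle's index policy from above. Sec. V proves the lower bound, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Problem Statement and Restless Bandit Formulation

There are $N$ independent channels. Each is a Markov chain on $\{0\text{ (bad)},1\text{ (good)}\}$ with the same transition matrix $\mathbf P$. In each slot the user senses $K$ channels, where $1\le K<N$, and observes their states. The reward $g_t$ in slot $t$ is the number of sensed channels that are good. Let

$$J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi g_t,\qquad J=\sup_\pi J_\pi .$$

The *loss* of a policy $\pi$ is $J-J_\pi$, and its *approximation factor* is $J_\pi/J$.

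Write $a=p_{01}$, $b=p_{11}$ and $x=a-b$. Throughout, $0<x<1$. The *belief* of a channel is the conditional probability that it is good, and the initial beliefs are arbitrary. A channel found bad has belief $a$ in the next slot, and a channel found good has belief $b$. An unsensed belief $\omega$ becomes $\mathcal T(\omega)=a-x\omega$. The fixed point of $\mathcal T$ is $\omega_o=a/(1+x)$.

Define

$$q=\mathcal T(b),\quad \rho=a-q=xb,\quad \kappa=q-b=x-\rho,\quad n=N-K,\quad \mu=\frac{aK}{1+\rho}.$$

Then $b<\omega_o<q\le a$ and $0<1-q\le1-x$. The ratio $\mu/K$ is a constant in $(0,1)$. All beliefs lie in $[b,a]$ from slot 2 on, and in $\mathcal B=[b,q]\cup\{a\}$ from slot 3 on. We write $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$.

## III. Index Policies

### A. Index Policy

We use a broad definition, which includes the strongly decomposable index policies of [1].

**Definition 1.** An *index policy* senses, in each slot $t+1$, the $K$ channels with the largest indices. The index of channel $i$ may be any function of

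- $i$, $t$, $N$, $K$, $\mathbf P$, the initial beliefs, and a random seed independent of the channels;
- all observations of all channels up to slot $t-1$;
- the observation of channel $i$ in slot $t$, if it was sensed.

Ties are broken by an ordering of the channels that does not depend on the observations in slot $t$.

Thus an index may use everything except what has just been seen on other channels.

**Lemma 1.** Under an index policy, fix the seed and the observations up to slot $t-1$. The sum of the beliefs sensed in slot $t+1$ is a coordinatewise nonincreasing function of the observation vector in slot $t$.

*Proof:* Change the observation of channel $i$ from bad to good. The beliefs and the ranking of the other channels are unaffected, so the top $K-1$ of them are sensed in both cases. The last place goes to $i$ or to the $K$-th ranked other channel $j$. It contributes $a$ or $\omega_j$ before the change, and $b$ or $\omega_j$ after it. The claim follows from $b\le\omega_j\le a$. ∎

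### B. Whittle's Index Policy

The average-reward Whittle index is nondecreasing in the belief and is constant on $[\omega_o,q]$ [1]. As in [1, Sec. VI], *Whittle's index policy* means the implementation that senses the $K$ largest beliefs. Let $J_w$ be its average reward.

Ties between equal beliefs do not affect $J_w$. We may therefore order the channels as follows: those just found bad, then the unsensed ones by decreasing belief, then those just found good.

## IV. Performance of Whittle's Index Policy

We start from an upper bound on $J$. Its first term appears in [1].

**Lemma 2.** $J\le\bar J:=\min\{\mu,\;N\omega_o-nb\}$. The minimum equals $\mu$ if and only if $n\ge\mu$.

*Proof:* For $t\ge2$, at most $K-g_t$ beliefs exceed $q$ in slot $t+1$. Hence $\mathbb Eg_{t+1}\le aK-\rho\,\mathbb Eg_t$, which gives $J\le\mu$. The expected sum of all beliefs tends to $N\omega_o$, and each unsensed belief is at least $b$. This gives the second bound. The last claim follows from $N\omega_o-nb=(aK+\kappa n)/(1+x)$. ∎

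**Theorem 1.** For all $N>K\ge 1$ and all channels with $0<x<1$, the following hold.

(i) $\bar J-J_w\le x\sqrt{2\omega_oK}\le\sqrt K$, and $J_w/J\ge(1+2/\sqrt K)^{-1}$.

(ii) If $n<\mu$, then
$$J-J_w\le\frac{3\sqrt K}{1-x}\exp\Big(-\frac{(1-x)^2(\mu-n)^2}{8K}\Big).$$

(iii) If $N\ge2K$, then $J_w/J\ge2/3$.

*Proof:* See Appendix A. ∎

Part (i) is uniform in $x$ because two effects cancel. As $x\to1$, the queue recovers from a disturbance at a rate as small as $1-x$. The variance of the disturbances is also of order $1-x$.

## V. A Lower Bound for All Index Policies

### A. The Lower Bound and the Approximation Factor

**Theorem 2.** Fix $\mathbf P$ with $0.9\le x<1$. There are positive constants $c,C_0,K_0$, depending only on $\mathbf P$, such that every index policy $\pi$ satisfies
$$J-J_\pi\ge c\sqrt K$$
whenever $K\ge K_0$ and $N\ge K+\mu+C_0\sqrt K$.

Since $\mu/K<1$, the condition on $N$ covers every $N\ge2K$ once $K$ is large.

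**Corollary 1.** Let $\eta_K$ be the infimum of $J_w/J$ over all $N>K$ and all channels with $0<x<1$. Define $\eta_K^{\rm ind}$ in the same way, with $J_w$ replaced by the supremum of $J_\pi$ over index policies. There is an absolute constant $c>0$ such that, for all large $K$,
$$1-\frac2{\sqrt K}\le\eta_K\le\eta_K^{\rm ind}\le1-\frac c{\sqrt K}.$$

*Proof:* The first inequality follows from Theorem 1(i). For the last, apply Theorem 2 with $p_{01}=0.95$, $p_{11}=0.05$ and $N=2K$, and use $J\le K$. ∎

**Corollary 2.** Fix $\mathbf P$ with $0.9\le x<1$, and let $K\to\infty$ with $N/K\to\zeta$. Then
$$J-J_w=\begin{cases}O(e^{-c'K})\text{ for some }c'>0,&\text{if }\zeta<1+a/(1+\rho),\\ \Theta(\sqrt K),&\text{if }\zeta>1+a/(1+\rho).\end{cases}$$

*Proof:* Combine Theorem 1(i), Theorem 1(ii) and Theorem 2. ∎

The rest of this section proves Theorem 2. We assume $0.9\le x<1$ and $n\ge\mu$. The letter $C$ denotes constants that depend only on $\mathbf P$.

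### B. The Relative Value Function

A *state* is a measure $\nu=\sum_{i=1}^N\delta_{\omega_i}$ with all $\omega_i\in\mathcal B$. An *action* is an integer-valued measure $\sigma$ of mass $K$ with $0\le\sigma\le\nu$. The reward $g$ has mean $r(\sigma)=\int\omega\,d\sigma$, and $\mathbb E|g-r(\sigma)|\le\sqrt K$. The next state is
$$\nu'=F(\nu,\sigma,g):=\mathcal T_\#(\nu-\sigma)+(K-g)\delta_a+g\delta_b,$$
where $\mathcal T_\#$ denotes the image under $\mathcal T$. We also apply $F$ and $r$ to measures with real masses.

For a signed measure of total mass zero, let $\|\cdot\|$ be the supremum of the integrals of $1$-Lipschitz functions. This is the usual transportation norm. For two states, it equals the least total distance in a matching of their beliefs. We have $|r(\sigma)-r(\bar\sigma)|\le\|\sigma-\bar\sigma\|$ and
$$\|F(\nu,\sigma,g)-F(\bar\nu,\bar\sigma,\bar g)\|\le x\big(\|\nu-\bar\nu\|+\|\sigma-\bar\sigma\|+|g-\bar g|\big).\tag{1}$$

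Define
$$\sigma^*=(K-\mu)\delta_a+\mu\delta_q,\qquad \nu^*=\sigma^*+\mu\delta_b+(n-\mu)\delta_{\omega_o}.$$
This pair is an equilibrium: $r(\sigma^*)=\mu$ and $F(\nu^*,\sigma^*,\mu)=\nu^*$. Put $d(\nu)=\|\nu-\nu^*\|$.

**Lemma 3.** There is a function $h$ on states, Lipschitz with constant $1/(1-x)$, such that
$$\Delta(\nu,\sigma):=J+h(\nu)-r(\sigma)-\mathbb Eh(\nu')\ge0,$$
with equality for some action in every state. Writing $\Delta_t=\Delta(\nu_t,\sigma_t)$, every policy satisfies
$$J-J_\pi=\liminf_{T\to\infty}\frac1T\sum_{t=3}^T\mathbb E\Delta_t.\tag{2}$$

*Proof:* Let $L=1/(1-x)$, and run value iteration on $[0,1]^N$ with discount factor $\beta$, starting from zero. Suppose an iterate is $L$-Lipschitz in each coordinate. At the next step, the value of an action is affine in each sensed belief, with absolute slope at most $1+xL=L$. It is $xL$-Lipschitz in each unsensed belief. By induction, the discounted value function $V_\beta$ is $L$-Lipschitz in each coordinate. It is also symmetric.

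By the Arzelà–Ascoli theorem, $V_\beta-V_\beta(0)$ and $(1-\beta)V_\beta(0)$ converge uniformly along some sequence $\beta\to1$. The limits solve the average reward optimality equation. Since the limit $h$ is bounded, telescoping shows that the limiting constant is $J$ for all initial beliefs, and gives (2). ∎

We call $\Delta(\nu,\sigma)$ the *gap* of the action. An action with zero gap is *optimal*. The next lemma says that small gaps keep the system near equilibrium.

**Lemma 4.** There are constants $C$ and $\gamma\in(0,1)$, depending only on $\mathbf P$, with the following properties.

(i) Under any policy, as $T\to\infty$,
$$\frac1T\sum_{t=3}^T\mathbb Ed(\nu_t)\le C\sqrt K+\frac CT\sum_{t=3}^T\mathbb E\Delta_t+o(1).$$

(ii) If an action $\sigma_1$ in a state $\nu_1$ is followed by optimal actions, then
$$\mathbb Ed(\nu_{t+1})\le C\gamma^t\big(d(\nu_1)+\Delta(\nu_1,\sigma_1)\big)+C\sqrt K\qquad(t\ge1).$$

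*Proof:* See Appendix B. ∎

### C. Time-Varying Prices

Whittle's index is based on a constant subsidy. To identify good actions away from equilibrium, we need multipliers that vary with time. We describe them by a sensing threshold $\theta_t$ and a marginal value $w_t$ of a success.

**Definition 2.** A *price system* is a sequence $(\theta_t,w_t)_{t\ge1}$ in $[\omega_o,q]\times(0,2]$, depending only on $\mathbf P$, that satisfies the following conditions, where $f_t(\omega)=w_t(\omega-\theta_t)^+$:
$$w_t=1-(a-\theta_{t+1})w_{t+1}+(q-\theta_{t+2})w_{t+2},\tag{3}$$
$$f_t(\omega)\ge f_{t+2}(\mathcal T^2\omega)\quad\text{for all }\omega\in[b,a].\tag{4}$$

The *regret* of an action in slot $t$ is
$$\mathcal E_t(\nu,\sigma)=\int\big[w_t(\theta_t-\omega)^++f_{t+1}(\mathcal T\omega)\big]d\sigma+\int\big[f_t(\omega)-f_{t+2}(\mathcal T^2\omega)\big]d(\nu-\sigma).$$
It is nonnegative by (4). We also measure how far an action is from the threshold rule at $\theta$ by
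$$R_\theta(\nu,\sigma)=\int(\theta-\omega)^+d\sigma+\int(\omega-\theta)^+d(\nu-\sigma).$$
If $\omega\ge\theta_t$, then $\mathcal T\omega\le\omega_o$, so the first integrand of $\mathcal E_t$ vanishes. If $\omega\le\theta_t$, the second vanishes by (4). Thus
$$R_{\theta_t}(\nu,\sigma)=0\ \Longrightarrow\ \mathcal E_t(\nu,\sigma)=0.\tag{5}$$

From now on, we consider a sequence of systems with the same $\mathbf P$, together with a scale $M$ such that
$$\sqrt K=o(M),\qquad M=o(K),\qquad M=o(n-\mu).\tag{6}$$
Asymptotic notation refers to this sequence.

A *fluid path* is a sequence of states and actions with real masses that satisfies $\bar\nu_{t+1}=F(\bar\nu_t,\bar\sigma_t,r(\bar\sigma_t))$. A price system *certifies* the path if, for all $t$,
$$\mathcal E_t(\bar\nu_t,\bar\sigma_t)=0\quad\text{and}\quad d(\bar\nu_t)\le e_tM,$$
where $(e_t)$ depends only on $\mathbf P$ and tends to zero.

**Lemma 5.** Let a price system certify a fluid path that starts at $\bar\nu_1$. Suppose $\|\nu-\bar\nu_1\|=o(M)$ and $\Delta(\nu,\sigma)=o(M)$. If $\sigma'$ is an optimal action in the next state $\nu'$, then
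$$\mathcal E_1(\nu,\sigma)+\mathbb E\,\mathcal E_2(\nu',\sigma')=o(M).$$

*Proof:* See Appendix C. ∎

### D. The Example

Start at equilibrium, and suppose that three consecutive slots bring $\mu-4M$, $\mu-M$ and $\mu-zM$ successes. Write $q_k=\mathcal T^k(q)$. The states and the myopic actions are

$$\begin{aligned}
\nu^{(0)}&=\nu^*,&\sigma^{(0)}&=\sigma^*,\\
\nu^{(1)}&=\nu^*+4M(\delta_a-\delta_b),&\sigma^{(1)}&=\sigma^*+4M(\delta_a-\delta_q),\\
\nu^{(2)}&=\nu^*+M(\delta_a-\delta_b)+4M(\delta_{q_1}-\delta_q),&\sigma^{(2)}&=\sigma^*+M(\delta_a-4\delta_q+3\delta_{\omega_o}),
\end{aligned}$$
followed by
$$\nu_z^{(3)}=\nu^*+zM(\delta_a-\delta_b)+M(4\delta_{q_2}-\delta_q-3\delta_{\omega_o}).$$
Direct substitution confirms that
$$F(\nu^{(0)},\sigma^{(0)},\mu-4M)=\nu^{(1)},\quad F(\nu^{(1)},\sigma^{(1)},\mu-M)=\nu^{(2)},\quad F(\nu^{(2)},\sigma^{(2)},\mu-zM)=\nu_z^{(3)}.\tag{7}$$

In the first three states, every action with a small gap is close to the myopic one.

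**Lemma 6.** Let $k\in\{0,1,2\}$. If $\|\nu-\nu^{(k)}\|=o(M)$ and $\Delta(\nu,\sigma)=o(M)$, then $\|\sigma-\sigma^{(k)}\|=o(M)$.

*Proof:* See Appendix D. ∎

In the fourth state, an action with a small gap must reproduce the last reward.

**Lemma 7.** There are constants $0<z'<z''<1$, depending only on $\mathbf P$, such that the following holds for $z\in\{z',z''\}$. If $\|\nu-\nu_z^{(3)}\|=o(M)$ and $\Delta(\nu,\sigma)=o(M)$, then
$$r(\sigma)=\mu-zM+o(M).$$

*Proof:* See Appendix E. ∎

The reason is that a failure produces a channel of the highest belief for the next slot. If the reward rose above its previous value, the next slot would run short of such channels and would have to use channels of belief $\omega_o$. It is better to accept a few more failures now. The user does so by sensing some extra channels of belief $q_2$ and saving channels of belief $q$ for two slots later.

It remains to show that the pattern occurs often enough to matter.

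**Lemma 8.** Suppose $\|\sigma-\sigma^*\|\le CM$. Let $Z\ge0$ be a function of the observation vector under $\sigma$, and let $0\le k'\le k''\le4$. There are observation vectors $\mathbf s'\ge\mathbf s''$ (coordinatewise), both of positive probability, such that
$$|g(\mathbf s')-(\mu-k'M)|\le2\sqrt K,\qquad |g(\mathbf s'')-(\mu-k''M)|\le2\sqrt K,$$
and $Z(\mathbf s'),Z(\mathbf s'')\le100\,e^{CM^2/K}\,\mathbb EZ$.

*Proof:* Let $v=\int\omega(1-\omega)\,d\sigma$. Then $v\ge q(1-q)\mu-CM\ge K/C$. For $k\in\{k',k''\}$, set $\tau=(\mu-kM-r(\sigma))/v$, so that $|\tau|\le CM/K=o(1)$.

Let $\mathbb P_\tau$ be the product law under which a sensed channel of belief $\omega$ is good with probability $\omega+\tau\omega(1-\omega)$. Under this law, $g$ has mean $\mu-kM$ and variance at most $K/4$. The required bound on $g$ thus fails with probability at most $1/16$.

Under the true law $\mathbb P$,
$$\mathbb E\Big(\frac{d\mathbb P_\tau}{d\mathbb P}\Big)^2=\prod_{i\text{ sensed}}\big(1+\tau^2\omega_i(1-\omega_i)\big)\le e^{\tau^2K}.$$
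The Markov and Cauchy–Schwarz inequalities give $\mathbb P_\tau(Z>100e^{\tau^2K}\mathbb EZ)\le1/10$.

Generate the two tilted vectors from the same uniform random variables. They are then ordered coordinatewise. All the required bounds hold together with probability at least $1-2(1/16+1/10)>0$. ∎

### E. Proof of Theorem 2

Suppose the theorem is false. Then for every integer $j\ge2$ there are a system and an index policy with
$$K\ge j,\qquad n-\mu\ge j\sqrt K,\qquad J-J_\pi<\sqrt K/j.$$
Set $M=(\log j)^{1/3}\sqrt K$. Then (6) holds as $j\to\infty$, and $e^{CM^2/K}/j\to0$ for every constant $C$.

Let the *history* before slot $t$ consist of the seed and all earlier observations. Let $Z_t$ be the conditional expectation of $\Delta_t+\dots+\Delta_{t+3}$ given this history. In each fixed system, $\Delta$ is bounded. By (2) and Lemma 4(i), the time average of $\mathbb E[jZ_t+d(\nu_t)]$ is at most $C\sqrt K$ over some horizon. We can therefore fix a slot $t\ge3$ and a history for which
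$$d(\nu_t)\le C\sqrt K,\qquad Z_t\le C\sqrt K/j.$$

We extend this history three times using Lemma 8. Each time, $Z$ is the conditional expectation, given the new observation, of the gaps that remain up to slot $t+3$. An extension multiplies our bound on these gaps by at most $100e^{CM^2/K}$. Hence every gap that we encounter is $o(\sqrt K)$, and so is $o(M)$.

1. In slot $t$, Lemma 6 gives $\|\sigma_t-\sigma^{(0)}\|=o(M)$. Apply Lemma 8 with $k'=k''=4$ and keep one vector. By (1) and (7), $\|\nu_{t+1}-\nu^{(1)}\|=o(M)$.
2. In slot $t+1$, Lemma 6 gives $\|\sigma_{t+1}-\sigma^{(1)}\|=o(M)$. Apply Lemma 8 with $k'=k''=1$ and keep one vector. Then $\|\nu_{t+2}-\nu^{(2)}\|=o(M)$.
3. In slot $t+2$, Lemma 6 gives $\|\sigma_{t+2}-\sigma^{(2)}\|=o(M)$. Apply Lemma 8 with $k'=z'$ and $k''=z''$. We obtain observations $\mathbf s'\ge\mathbf s''$ that lead to states within $o(M)$ of $\nu^{(3)}_{z'}$ and $\nu^{(3)}_{z''}$, respectively.

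Let $r'$ and $r''$ be the expected rewards in slot $t+3$ after these two histories. Lemma 7 gives
$$r'-r''=(z''-z')M+o(M),$$
which is positive for large $j$. The two histories differ only in slot $t+2$, where $\mathbf s'\ge\mathbf s''$. Lemma 1 therefore gives $r'\le r''$, a contradiction. ∎

## VI. Conclusion

For identical, aperiodic, negatively correlated channels, the worst-case approximation factor of Whittle's index policy under the average reward criterion is $1-\Theta(1/\sqrt K)$ as $K\to\infty$. No index policy has a worst-case loss of smaller order. On the instances of Theorem 2, a policy can do better only if its ranking of some channels responds to the latest observations of others. Two questions remain open: the exact set of transition matrices with a square-root loss, and the leading constant of that loss.

## Appendix A: Proof of Theorem 1

Consider Whittle's index policy and $t\ge3$. In slot $t+1$, it senses the $K-g_t$ channels just found bad and $g_t$ further channels with beliefs in $[b,q]$.

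Of the $n$ channels left unsensed in slot $t$, exactly $\min\{g_{t-1},n\}$ were found good in slot $t-1$. These now have belief $q$. Hence at least $\min\{g_t,g_{t-1},n\}$ of the further channels have belief $q$. Also, at least $(g_t-n)^+$ of them have belief $b$.

We generate the observation of a further channel of belief $\omega$ in two steps. First give it the label $b$ with probability $(q-\omega)/\kappa$, and the label $q$ otherwise. Then let it be good with probability equal to its label. If $s_{t+1}$ is the number of labels $b$, then
$$(g_t-n)^+\le s_{t+1}\le\big(g_t-\min\{g_{t-1},n\}\big)^+,\tag{8}$$
$$g_{t+1}=aK-\rho g_t-\kappa s_{t+1}+\xi_{t+1}.$$
Given the past and the labels, $\xi_{t+1}$ is a sum of $K$ independent centered Bernoulli variables with parameters in $\{a,q,b\}$. Each has variance at most $a(1-x)$. For $a$ and $q$ this follows from $1-a\le1-q\le1-x$ and $q\le a$. For $b$ it follows from $a(1-x)-b=x(1-a)\ge0$. The conditional variance of $\xi_{t+1}$ is thus at most $\Gamma=aK(1-x)$.

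Put $y_t=g_t-\bar J$ and $D=(\bar J-n)^+$. If $n\ge\mu$, then $D=0$. Otherwise $D=(1+\rho)(\mu-n)/(1+x)$. In both cases $aK=(1+\rho)\bar J+\kappa D$, so
$$y_{t+1}=-\rho y_t-\kappa(s_{t+1}-D)+\xi_{t+1}.$$

Define $v_t=xy_t+\kappa(y_{t-1}+D)^-$. Since $n\ge\bar J-D$, the upper bound in (8) gives
$$s_{t+1}-D\le\max\{0,\;y_t+(y_{t-1}+D)^-\}.$$
Together with $\rho y_t\le v_t^+$, this yields
$$-y_{t+1}\le v_t^+-\xi_{t+1}.\tag{9}$$

The lower bound in (8) gives $D-s_{t+1}\le\min\{y_t^-,D\}$. Also, $(y_t+D)^-=(y_t^--D)^+$. Using $\rho+\kappa=x$, we obtain
$$v_{t+1}\le x\big(\rho y_t^-+\kappa\min\{y_t^-,D\}\big)+\kappa(y_t^--D)^++x\xi_{t+1}\le x(y_t^-+\xi_{t+1}).\tag{10}$$

*Part (i).* By (9) and (10),
$$\mathbb E(y_{t+1}^-)^2\le\mathbb E(v_t^+)^2+\Gamma,\qquad \mathbb E(v_{t+1}^+)^2\le x^2\big(\mathbb E(y_t^-)^2+\Gamma\big).$$
Therefore
$$\limsup_{t\to\infty}\mathbb E(v_t^+)^2\le\frac{2x^2\Gamma}{1-x^2}=2x^2\omega_oK\le K.$$
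Since $-\mathbb Ey_{t+1}\le\mathbb Ev_t^+$, the additive bound follows.

The $K$ largest beliefs have at least the average of all beliefs, so $J_w\ge K\omega_o$. Using $x\le a$, we get
$$\frac{J-J_w}{J_w}\le\sqrt{\frac{2x^2(1+x)}{aK}}\le\frac2{\sqrt K}.$$

*Part (ii).* Here $\bar J=N\omega_o-nb$. In slot $t+1$, all but at most $(n-g_t)^+=(y_t^--D)^+$ of the unsensed channels have belief $b$. Hence
$$\bar J-J_w\le\limsup_{t\to\infty}\mathbb E(y_t^--D)^+.$$

By (9) and (10), $y_{t+1}^-\le xy_{t-1}^-+|\xi_t|+|\xi_{t+1}|$. Up to a term that vanishes as $t\to\infty$, $y_t^-$ is therefore bounded by a combination of the $|\xi_u|$ with fixed nonnegative weights of total at most $2/(1-x)$.

Hoeffding's inequality gives $\mathbb P(|\xi_u|>s)\le2e^{-2s^2/K}$. By Jensen's inequality,
$$\bar J-J_w\le\int_D^\infty2e^{-(1-x)^2s^2/(2K)}\,ds\le\frac{3\sqrt K}{1-x}\,e^{-(1-x)^2D^2/(2K)}.$$
The claim follows from $D\ge(\mu-n)/2$.

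*Part (iii).* The policy never leaves a belief above $q$ unsensed. Since $n\ge K$, every belief sensed in slot $t+1$ is therefore at least $\mathcal T(q)=q-x\kappa$. At most $(g_t-g_{t-1})^+$ of these beliefs are below $q$. This count is at most the number of successes in slot $t$ among the $K-g_{t-1}$ channels found bad in slot $t-1$. Thus
$$\mathbb Eg_{t+1}\ge aK-\rho\,\mathbb Eg_t-x\kappa a(K-\mathbb Eg_{t-1}).$$
Averaging over time gives $J_w\ge aK(1-x\kappa)/(1+\rho-x\kappa a)$. Since $1+\rho-a=1-q\le1-x$ and $\kappa\le x$,
$$\frac\mu{J_w}\le1+\frac{x\kappa(1-q)}{(1+\rho)(1-x\kappa)}\le1+\frac{x^2(1-x)}{1-x^2}\le\frac32.$$
This proves (iii). ∎

## Appendix B: Proof of Lemma 4

Let $Y(\nu)=\int(\omega-q)^+d(\nu-\nu^*)$ and $R=R_q(\nu,\sigma)$. The only belief that can exceed $q$ is $a$, and $\mathcal T(\mathcal B)\subseteq[b,q]$. Therefore
$$r(\sigma)=\mu+Y(\nu)-R,\qquad Y(\nu')=-\rho(g-\mu).\tag{11}$$

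We claim that $\|\sigma-\sigma^*\|\le R+|Y(\nu)|$. Let $R^{(1)}$ and $R^{(2)}$ be the two integrals that define $R$. Moving all sensed beliefs below $q$ up to $q$ costs $R^{(1)}$. The resulting measure is supported on $\{q,a\}$, and its distance from $\sigma^*$ is $|Y(\nu)-R^{(2)}|$. This proves the claim.

Put $\Lambda=d+3|Y|$. We have $\mathbb E|g-\mu|\le|Y|+R+\sqrt K$ and $\rho\le x(1-x)\le0.09$. By (1) and (11),
$$\mathbb E\Lambda(\nu')\le x(d+R+|Y|)+(x+3\rho)(|Y|+R+\sqrt K)\le x\Lambda(\nu)+3R+2\sqrt K.$$

Put $G=(1+\rho)h-Y$. By (11) and the definition of $\Delta$,
$$\mathbb EG(\nu')-G(\nu)=R-(1+\rho)(\mu-J+\Delta).$$

Let $\Psi$ be $\Lambda-3G$ plus a constant, chosen so that the minimum of $\Psi$ over the compact state space is zero. Theorem 1(i) gives $\mu-J\le\sqrt K$. Hence
$$\mathbb E\Psi(\nu')\le\Psi(\nu)-(1-x)d(\nu)+6\sqrt K+4\Delta(\nu,\sigma).\tag{12}$$
Summing (12) over time proves (i).

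For (ii), apply (12) to an optimal action and use $\Psi\ge0$. This gives
$$(1-x)d(\nu)\le\Psi(\nu)+6\sqrt K\quad\text{for every state }\nu.\tag{13}$$
In particular, a minimizer of $\Psi$ lies within $C\sqrt K$ of $\nu^*$. Since $\Psi$ is $C$-Lipschitz, we have $\Psi\le C(d+\sqrt K)$ everywhere. Substituting into (12) gives
$$\mathbb E\Psi(\nu')\le\gamma\Psi(\nu)+C\sqrt K+4\Delta(\nu,\sigma)$$
for a constant $\gamma\in(0,1)$. Iterating this inequality and applying (13) proves (ii). ∎

## Appendix C: Proof of Lemma 5

Let $u_t=f_t+f_{t+1}\circ\mathcal T$. Then $u_{t+1}(a)=w_{t+1}(a-\theta_{t+1})$ and $u_{t+1}(b)=w_{t+2}(q-\theta_{t+2})$. By (3), there is a constant $\lambda_t$ such that
$$\omega+\omega u_{t+1}(b)+(1-\omega)u_{t+1}(a)=w_t(\omega-\theta_t)+\lambda_t\quad\text{for all }\omega.$$
Summing over the sensed channels and adding the unsensed ones gives
$$r(\sigma)+\mathbb E\int u_{t+1}\,d\nu'=\int u_t\,d\nu+K\lambda_t-\mathcal E_t(\nu,\sigma).$$
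The function $G_t(\nu)=h(\nu)-\int u_t\,d\nu$ is $C$-Lipschitz, uniformly in $t$. It satisfies
$$\mathbb EG_{t+1}(\nu')-G_t(\nu)=J-K\lambda_t+\mathcal E_t(\nu,\sigma)-\Delta(\nu,\sigma).\tag{14}$$

Fix $H\ge2$. We compare two runs of $H$ slots from $\nu$. Run I takes $\sigma$, then $\sigma'$, and then further optimal actions.

Run II tracks the fluid path. In its state $\nu_t$, transport $\bar\sigma_t$ along an optimal coupling of $\bar\nu_t$ and $\nu_t$. This gives a measure $\tilde\sigma\le\nu_t$ of mass $K$ with $\|\tilde\sigma-\bar\sigma_t\|\le\|\nu_t-\bar\nu_t\|$. Round the distribution function of $\tilde\sigma$ down to integers. The total mass stays $K$, and each atom is at most the ceiling of its previous mass. The result is thus an action $\sigma_t$, and
$$\|\sigma_t-\bar\sigma_t\|\le\|\nu_t-\bar\nu_t\|+1.$$
By (1), Run II satisfies
$$\mathbb E\|\nu_{t+1}-\bar\nu_{t+1}\|\le3\,\mathbb E\|\nu_t-\bar\nu_t\|+3\sqrt K.$$

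For fixed $H$, Run II therefore stays within $o(M)$ of the fluid path in expectation. The integrands of $\mathcal E_t$ are $C$-Lipschitz, so its total expected regret is $o(M)$. Its final state satisfies $\mathbb Ed(\nu^{\rm II}_{H+1})\le e_{H+1}M+o(M)$. For Run I, Lemma 4(ii) gives $\mathbb Ed(\nu^{\rm I}_{H+1})\le C\gamma^HM+o(M)$.

Sum (14) along each run and subtract. The terms $J-K\lambda_t$ cancel, and the gaps of Run II are nonnegative. Hence
$$\begin{aligned}\sum_{t=1}^H\mathbb E\,\mathcal E_t^{\rm I}&\le\Delta(\nu,\sigma)+\sum_{t=1}^H\mathbb E\,\mathcal E_t^{\rm II}+\mathbb EG_{H+1}(\nu^{\rm I}_{H+1})-\mathbb EG_{H+1}(\nu^{\rm II}_{H+1})\\&\le C(\gamma^H+e_{H+1})M+o(M).\end{aligned}$$
All regrets are nonnegative, so we may keep only the first two terms on the left. Divide by $M$, take the upper limit along the sequence of systems, and then let $H\to\infty$. ∎

## Appendix D: Proof of Lemma 6

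Put $\phi=q-\omega_o$, $\psi=a-\omega_o=\rho+\phi$ and $\alpha=\rho^2+(1+\rho)\phi$. Then
$$\phi=\frac{x^2(1-b)}{1+x},\qquad \psi=\frac{xa}{1+x}=\frac{x^2+\rho}{1+x},\qquad\alpha=\phi+\rho\psi.$$
Since $x\ge0.9$ and $b\le1-x$,
$$\rho\le0.09,\qquad\phi\ge0.38,\qquad0.426+\frac\rho2\le\psi<\frac12,\qquad\alpha\le\psi<\frac12.\tag{15}$$

**Alternating paths.** Write the reward of a fluid path in slot $t$ as $\mu+My_t$. We use paths that never sense a channel just found good.

In slot $t$, a mass $K-\mu-My_{t-1}$ has just been found bad and has belief $a$. A mass $\mu+My_{t-2}$ was found good two slots earlier and has belief $q$. Together, they fall short of $K$ by $M(y_{t-1}-y_{t-2})$. The path senses all of the first group and as much as is needed of the second. It fills any shortage from a pool whose current belief is $\theta_t\in[\omega_o,q]$. Then
$$y_t=-\rho y_{t-1}-(q-\theta_t)(y_{t-1}-y_{t-2})^+.$$

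Suppose $y_{t-1}\le\min\{0,y_{t-2}\}$. Then slot $t$ has a surplus and slot $t+1$ has a shortage, either of which may be zero. Moreover,
$$y_t=-\rho y_{t-1},\qquad y_{t+1}=\big(\rho^2+(1+\rho)(q-\theta_{t+1})\big)y_{t-1}.$$
Thus $y_{t+1}\le\min\{0,y_t\}$, and $|y_{t+1}|\le|y_{t-1}|/2$ by (15). Surplus and shortage slots therefore alternate forever. The total mass taken from the pool is at most $2(1+\rho)|y_{t-1}|M$.

Mass left over in a surplus slot is never sensed again. Its belief is at most $q$ in surplus slots and below $\omega_o$ in shortage slots. If we set $\theta_t=q$ in surplus slots, then $R_{\theta_t}(\bar\nu_t,\bar\sigma_t)=0$ along the path.

The leftover masses are summable, their beliefs converge to $\omega_o$, and $y_t\to0$. Hence $d(\bar\nu_t)/M\to0$. This ratio does not depend on $N$, $K$ or $M$. By (6), all masses are nonnegative once the system is large enough.

**The three paths.** We use the channels of belief $\omega_o$ as the pool. The states $\nu^{(0)},\nu^{(1)},\nu^{(2)}$ correspond to $(y_{-1},y_0)=(0,0)$, $(0,-4)$ and $(-4,-1)$. In each case, the first action is $\sigma^{(k)}$.

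For $k=0,1$, the alternation starts with a surplus in slot 1. For $k=2$, slot 1 has a shortage and $y_1=\rho-3\phi\le-1=y_0$. The alternation then continues with a surplus in slot 2. The mass at $q_1$ in $\nu^{(2)}$ behaves as leftover mass.

**The prices.** Take $(\theta_t,w_t)=(\omega_o,w)$ in shortage slots and $(\theta_t,w_t)=(q,1-\psi w)$ in surplus slots, where $w=(1-\rho)/(1-\alpha)$. By (15), both weights lie in $(0,2]$.

Condition (3) is immediate in surplus slots. In shortage slots, it reads $w=1-\rho(1-\psi w)+\phi w$, which holds by the choice of $w$. The function $f_{t+2}\circ\mathcal T^2$ equals $0$ in surplus slots and $x^2f_t$ in shortage slots. This proves (4), and also gives
$$\mathcal E_1\ge(1-x^2)w_1R_{\theta_1}.$$
By (5), the prices certify the paths. Lemma 5 now gives $R_{\theta_1}(\nu,\sigma)=o(M)$.

**From regret to distance.** Let $f$ be $1$-Lipschitz with $f(\theta_1)=0$. Write $f=f_<+f_>$, where the two parts are supported below and above $\theta_1$. Both are $1$-Lipschitz. Since $R_{\theta_1}(\nu^{(k)},\sigma^{(k)})=0$,
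$$\int f\,d(\sigma-\sigma^{(k)})=\int f_<\,d\sigma-\int f_>\,d(\nu-\sigma)+\int f_>\,d(\nu-\nu^{(k)}).$$
Hence $\|\sigma-\sigma^{(k)}\|\le R_{\theta_1}(\nu,\sigma)+\|\nu-\nu^{(k)}\|=o(M)$. ∎

## Appendix E: Proof of Lemma 7

We keep the notation of Appendix D. The state $\nu_z^{(3)}$ has $(y_{-1},y_0)=(-1,-z)$ and a *reserve* of mass $4M$ at belief $q_2$. In an odd slot $t$, the reserve has belief $q_{t+1}$. For odd $t\ge1$, define
$$\theta_t=q_{t+1},\qquad\ell_t=q-\theta_t=\phi(1-x^{t+1}),\qquad\alpha_t=\rho^2+(1+\rho)\ell_t\le\alpha.$$
For even $t\ge4$, set $\theta_t=q$. We choose $\theta_2$ in Step 2.

**Step 1: The weights after slot 1.** For odd $t\ge1$, let
$$W_t=(1-\rho)(1+\alpha_{t+2}+\alpha_{t+2}\alpha_{t+4}+\cdots).$$
Then $W_t=1-\rho+\alpha_{t+2}W_{t+2}$ and $W_t\le(1-\rho)/(1-\alpha)<2$. Set
$$w_t=W_t\quad(t\ge3\text{ odd}),\qquad w_t=1-(\rho+\ell_{t+1})W_{t+1}\quad(t\ge2\text{ even}).$$
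The even weights are positive, because $\rho+\ell_{t+1}\le\psi<1/2$. Substitution shows that (3) holds for all $t\ge2$.

We claim that $c_t:=W_t-x^2W_{t+2}>0$ for every odd $t\ge1$. The recursion for $W_t$ gives
$$c_t=\alpha_{t+2}c_{t+2}+(1-\rho)(1-x^2)-x^2(\alpha_{t+4}-\alpha_{t+2})W_{t+4}.$$
Here $\alpha_{t+4}-\alpha_{t+2}=(1+\rho)\phi x^{t+3}(1-x^2)\le\alpha(1-x^2)$. Also $\alpha W_{t+4}<1-\rho$, because $\alpha<1/2$. Thus $c_t>\alpha_{t+2}c_{t+2}$. The sequence $(c_t)$ is bounded, so iterating gives $c_t\ge0$. One more application gives $c_t>0$.

**Step 2: The choice of $w_1$ and $\theta_2$.** Set $w_1=x^2W_3$. Condition (3) for $t=1$ becomes $\Phi(\theta_2)=0$, where
$$\Phi(\theta)=x^2W_3-\big[1-(a-\theta)w_2+\ell_3W_3\big].$$
We have $\Phi(q)=-c_1<0$. At the other endpoint,
$$\Phi(\omega_o)=W_3\big[x^2-\ell_3-\psi(\rho+\ell_3)\big]-(1-\psi).$$

For $x\ge0.9$, we have $\ell_3\le x^2(1-x)(1+x^2)\le0.147$, so the last bracket is positive. Next,
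$$\alpha_5\ge\phi(1-x^6)\ge0.38\cdot4.6\,(1-x)\ge1.7\rho.$$
Since $\rho\le0.09$, it follows that $W_3\ge(1-\rho)(1+1.7\rho)\ge1$. By (15),
$$\begin{aligned}\Phi(\omega_o)&\ge x^2-\ell_3-1+\psi(1-\rho-\ell_3)\\&\ge-0.337+(0.426+\rho/2)(0.853-\rho)\\&\ge-0.337+0.359>0.\end{aligned}$$
Hence $\Phi$ has a zero $\theta_2$ *strictly* between $\omega_o$ and $q$.

For even $t$, we have $f_{t+2}\circ\mathcal T^2=0$. For odd $t$,
$$f_{t+2}(\mathcal T^2\omega)=x^2w_{t+2}(\omega-\theta_t)^+.$$
By Step 1, condition (4) holds for all $t$, with equality for $t=1$. We thus have a price system.

**Step 3: The fluid paths.** Let
$$z'=\frac{\ell_1}{1+\rho+\ell_1},\qquad z''=\frac{\ell_1}{1+\rho}.$$
Put $m=0$ if $z=z'$, and $m=z''$ if $z=z''$.

In slot 1, hold back a mass $mM$ of belief $q$ and use the reserve in its place:
$$\bar\sigma_1=\sigma^*+M\big(z\delta_a-(1+m)\delta_q+(1-z+m)\delta_{q_2}\big).$$
For both values of $z$, we get $y_1=\rho z-\ell_1(1-z+m)=-z$. All sensed beliefs are at least $\theta_1$, so the first integral in $\mathcal E_1$ vanishes. The second integrand is identically zero, because (4) is an equality for $t=1$. Thus $\mathcal E_1(\bar\nu_1,\bar\sigma_1)=0$.

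In slot 2, the groups at $a$ and $q$ have total mass exactly $K$, since $y_1=y_0$. Sense them. All other beliefs are at most $\omega_o$. Hence $R_{\theta_2}=0$ and $y_2=\rho z$.

In slot 3, the shortage is $(1+\rho)zM\ge mM$. Fill it with all of the held-back mass, which now has belief $q_2$, and then from the reserve. We get $R_{\theta_3}=0$ and
$$y_3=-\rho^2z-\ell_1m-\ell_3\big((1+\rho)z-m\big)\in[-\alpha_3z,\,0].$$

From slot 4 on, follow the alternating path of Appendix D with the reserve as the pool. The total mass taken from the reserve, starting with slot 1, is at most
$$\big(1+(1+\rho)z+2(1+\rho)|y_3|\big)M\le(1+2\ell_1)M<4M.$$
The path is therefore feasible, and $R_{\theta_t}=0$ for all $t\ge2$. The belief of the unused reserve tends to $\omega_o$. By (5), the price system certifies both paths.

**Step 4: The reward is determined.** By Lemma 5, $\mathcal E_1(\nu,\sigma)=o(M)$ and $\mathbb E\,\mathcal E_2(\nu',\sigma')=o(M)$. Note that $\mathcal E_2\ge w_2R_{\theta_2}$.

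Let $\chi_0$ rise linearly from $0$ at $\omega_o$ to $1$ at $\theta_2$. Let $\chi_1$ rise linearly from $0$ at $\theta_2$ to $1$ at $q$. Both are constant outside these intervals, and both are $C$-Lipschitz because $\omega_o<\theta_2<q$. Since $\sigma'$ has mass $K$,
$$\int\chi_0\,d\nu'\ge K-CR_{\theta_2}(\nu',\sigma'),\qquad\int\chi_1\,d\nu'\le K+CR_{\theta_2}(\nu',\sigma').\tag{16}$$

For $\chi\in\{\chi_0,\chi_1\}$,
$$\mathbb E\int\chi\,d\nu'=K-r(\sigma)+\int\chi\circ\mathcal T\,d\nu-\int\chi\circ\mathcal T\,d\sigma.$$
The function $\chi\circ\mathcal T$ is $C$-Lipschitz, vanishes on $[\omega_o,a]$, and equals $1$ at $b$. The only atom of $\nu_z^{(3)}$ below $\omega_o$ is at $b$, with mass $\mu-zM$. Therefore
$$\int\chi\circ\mathcal T\,d\nu=\mu-zM+o(M),$$
$$0\le\int\chi\circ\mathcal T\,d\sigma\le C\int(\omega_o-\omega)^+d\sigma\le C\,\mathcal E_1(\nu,\sigma)=o(M).$$
Taking expectations in (16) now bounds $r(\sigma)$ from both sides, and gives $r(\sigma)=\mu-zM+o(M)$. ∎
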